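# Sparse Signal Reconstruction from Weak Support Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what compressive sensing can gain from support detectors other than thresholding. The setting is an $m\times n$ Gaussian matrix, a fixed signal-to-noise ratio, and $k$ randomly placed nonzeros, where $k\to\infty$, $k\le n^{1-c}$, and $m$ is of order $k\log n$. We give a polynomial-time reduction that converts any support detector, used as a black box, into a reconstruction method. It needs no additional measurements, only a noise level that is lower by an arbitrarily small constant.

For sparse Bernoulli signals, a detector that makes $n^{\epsilon}$ times as many correct detections as thresholding yields all but $o(k)$ entries of the signal, and all of them when the noise is small. This holds even if almost all of its detections are false. The same conclusion follows from any test that distinguishes the measurements from pure noise, with constant advantage, below the Ingster–Donoho–Jin boundary. This is a sample-preserving search-to-decision reduction for sparse linear regression. Wherever reconstruction is computationally hard, thresholding is therefore an optimal efficient detector up to a factor $n^{o(1)}$. For signals with unequal magnitudes, we bound the reconstruction error by the detector's performance on a single entry of typical size.

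**Key words.** compressed sensing, support detection, thresholding, search-to-decision reduction.

**AMS subject classifications.** 94A12, 68Q17, 62J05.

# 1 Introduction and Contributions

Compressive sensing seeks a $k$-sparse signal $\bar x\in\mathbb R^n$ from $m\ll n$ measurements. We consider the model

$$b=A\bar x+\sigma z,\qquad \|\bar x\|_2=1,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $z\in\mathbb R^m$ have independent standard normal entries. Throughout, $n\to\infty$ and, for a constant $c_0>0$,

$$k\to\infty,\qquad k\le n^{1-c_0},\qquad c_0k\log n\le m\le c_0^{-1}k\log n.\tag{2}$$

Wang and Yin [19] proposed iterative support detection (ISD), which alternates between guessing part of the support and solving an $\ell_1$ problem that leaves the guessed entries unpenalized. Their analysis shows that a guess helps when a sufficiently large share of it is correct, but it gives no recovery guarantee for the iteration. Their detector is thresholding. It works well when the nonzeros decay fast, and it brings no gain on *Bernoulli signals*, whose nonzeros are $\pm k^{-1/2}$. They suggest that better detectors should be sought, and that any effective one would lead to good reconstruction.

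Two questions arise. How good must a detector be to guarantee reconstruction? And when reconstruction is out of reach, can a detector still do better than thresholding?

These questions matter most in the range where reconstruction is possible but seems intractable. For equal nonzeros, thresholding $A^\top b$ finds nearly the whole support once $m$ exceeds $2(1+\sigma^2)k\log(n/k)$. Exhaustive search needs far fewer measurements when $\sigma$ is small [18]. The evidence that efficient methods cannot close this gap concerns local search [11] and low-degree polynomials [1, 3].

We answer both questions for arbitrary detectors, assuming (2), a fixed $\sigma>0$, and randomly placed nonzeros. In each result, a detector or test for noise level $\sigma$ gives a reconstruction method for every fixed noise level $\sigma_0<\sigma$, with the same $m$, $n$ and $k$.

1. **General signals (Theorem 3.1).** Suppose a detector finds one entry of typical size as reliably as if the signal were observed directly in Gaussian noise of variance $\tau^2/m$. Then we obtain a reconstruction with squared error at most $\tau^2-\sigma^2+\epsilon$, for any fixed $\epsilon>0$.

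2. **Bernoulli signals (Theorem 4.1).** Any polynomial gain over thresholding in the number of correct detections gives almost exact recovery. Recovery is exact if $\sigma_0$ is a small enough constant. The share of correct detections may be as low as a negative power of $n$.

3. **Tests (Theorem 4.2).** For Bernoulli signals, even one bit of output is enough. Below the boundary at which thresholding can detect the presence of a signal, any test with constant advantage gives almost exact recovery. So does a test whose advantage exceeds an explicit negative power of $n$.

These theorems are unconditional. If one also assumes that recovery is hard, they determine the exponent of the best polynomial-time detector and the exact boundary for polynomial-time testing (Corollary 4.1). That boundary is the curve of Ingster [14] and Donoho and Jin [8]. Bandeira et al. [3] obtained it for sparse regression with binary signals and vanishing noise, with a lower bound for low-degree tests. Our bound applies to all polynomial-time tests and rests only on the hardness of recovery.

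Other related work is as follows. Khajehnejad et al. [15] proved that one particular detector improves $\ell_1$ minimization for certain amplitude distributions. Average-case reductions in statistics usually pass from recovery algorithms to tests [5], which is the opposite of our direction. Sample-preserving search-to-decision reductions are known for learning with errors [16], by Fourier methods descending from Goldreich and Levin [12]. For planted clique, Hirahara and Shimizu [13] proved equivalences between search and decision conjectures, and Nagda and Raghavendra [17] showed under the planted clique conjecture that edge counting is an optimal efficient test. These are the closest results in spirit. We know of no earlier reduction of this kind for model (1).

Our reduction has two main steps. First, querying the detector with artificial columns reveals, with inverse polynomial probability, a vector that is better correlated with the noise $z$ than $b$ is. Second, we perturb $A$ by known random matrices and average their products with such vectors. The average is correlated with $\bar x$. We borrow Gaussian cloning from [6], and the use of gradients of a smoothed black box to find directions from [7].

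Section 2 describes the algorithm, and Section 3 analyzes it for general signals. Section 4 treats Bernoulli signals and tests. Section 5 discusses limitations.

# 2 Algorithmic Framework

Let $\mathsf P_\sigma$ be the law of $(A,b)$ in (1), let $S=\operatorname{supp}(\bar x)$, and let $a_j$ be the $j$th column of $A$. We write $\bar x_T$ for $\bar x$ with the entries outside $T$ set to zero. Unmarked norms are Euclidean or operator norms. The standard normal distribution function is $\Phi$, and

$$\lambda(p):=\sqrt{2\log(1/p)}.$$

Algorithms may use real arithmetic and draw Gaussian and uniform samples. They know $k$ and the noise levels.

A *detector of size $d$* is a randomized map that returns, on every input $(A,b)$, a set $I$ of at most $d$ indices. Here $1\le d\le n$. We apply a uniformly random signed permutation to the columns before each call and undo it afterwards. The detector is then equivariant under signed permutations. Its performance on the fixed signal $\bar x$ equals the original detector's average performance over random positions and signs.

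**Definition 1.** *Let $\tau\ge\sigma$ be constant. A detector of size $d$ has **level** $\tau$ under $\mathsf P_\sigma$ if, for all large $n$, there is an index $i$ with $c_0/k\le\bar x_i^2\le1/(c_0k)$ for which $r=\mathbb P(i\in I)$ satisfies*

$$\lambda(d/n)-\lambda(r)\ \ge\ \frac{|\bar x_i|\sqrt m}{\tau}.\tag{3}$$

To leading order, equality in (3) describes thresholding a copy of $\bar x$ observed in noise of variance $\tau^2/m$. For $A^\top b/m$, that variance is $(1+\sigma^2)/m$. Thus $\tau^2<1+\sigma^2$ means a gain over thresholding.

The algorithm repeatedly raises the noise level from one constant $\sigma_-$ to a larger constant $\sigma_+$. Choose positive constants $\rho,\kappa,\nu$ with

$$\rho^2+\kappa^2=1,\qquad \frac{\kappa^2+\sigma_-^2}{\rho^2}+\nu^2=\sigma_+^2,$$

which is possible for small $\kappa$. A *perturbation* of $(A,b)$ draws standard Gaussian $G\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ and forms

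$$A'=\rho A+\kappa G,\qquad b'=b/\rho+\nu\xi,\qquad \tilde A=\kappa A-\rho G.\tag{4}$$

Fix the input noise level $\sigma_0$, a target $\tau'>\tau$, and intermediate constants

$$0\le\sigma_0<\sigma_1<\sigma_2<\sigma,\qquad \tau<\tau_1<\tau_2<\tau_3<\tau_4<\tau'.$$

The positive constants $\delta,c_1,C_1$ below are chosen in Section 3.

**Predict.** Input: $(A,b)$ at noise level $\sigma$.

1. Draw a uniform index $i$ and a vector $y\sim N(0,\delta I_m)$.
2. For each of $mn^4$ independent vectors $g\sim N(0,I_m)$, replace column $i$ by $y+\sqrt{1-\delta}\,g$ and call the detector.
3. Sum the vectors $g$ for which $i$ was detected. Normalize the sum, give it a random sign, and return it as $u$. If the sum is zero, return a fixed unit vector.

**Shortlist.** Input: $(A,b)$ at noise level $\sigma_2$.

1. Make $\lceil n^{C_1}\rceil$ independent trials. In each trial,

   (a) perturb the input to noise level $\sigma$;

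   (b) set $u\leftarrow\text{Predict}(A',b')$;

   (c) accept the pair $(G,u)$ if $\langle u,\xi\rangle\ge\nu\sqrt m/\tau_2$.
2. From the first $n$ accepted pairs, form
$$v=-\frac1{n\sqrt m}\sum_{l=1}^nG_l^\top u_l.$$
3. Return $J=\{j:|v_j|\ge c_1/\sqrt k\}$. Return $\emptyset$ instead if fewer than $n$ pairs were accepted or if $\|v\|>2$.

**Reconstruct.** Input: $(A,b)$ at noise level $\sigma_0$.

1. Perturb the input to noise level $\sigma_1$, obtaining $(A',b')$. Keep the matrix $\tilde A$ and the constant $\kappa$ of this perturbation.
2. Run Shortlist on $\lceil\sqrt{\log n}\rceil$ independent perturbations of $(A',b')$ to noise level $\sigma_2$. Let $I^*$ be the union of the lists.
3. Set $\tilde x_j=\langle\tilde a_j,b\rangle/(\kappa m)$ for $j\in I^*$, and $\tilde x_j=0$ otherwise.
4. Keep the $k$ entries of $\tilde x$ of largest magnitude and return the result $\hat x$.

The running time and the number of detector calls are polynomial in $n$.

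**An example.** Take a Bernoulli signal with $k=n^{1/4}$ and $m=\frac12(1+\sigma^2)k\log n$. This is a third of what thresholding needs for recovery. To capture a fixed fraction of the support, thresholding must list $n^{3/4+o(1)}$ indices. Suppose another detector captures one percent of the support with $n^{0.74}$ indices. At most a fraction $n^{-0.49}$ of its detections are correct. Nevertheless, it satisfies (3) for some $\tau^2<1+\sigma^2$, and Theorem 4.1 turns it into almost exact recovery.

# 3 Theoretical Analysis

Subsection 3.1 collects the Gaussian facts that we need. Subsections 3.2–3.4 analyze the three procedures in turn.

An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. Since $m/\log n\to\infty$, this includes failure probability $e^{-cm}$. The letters $c,C$ denote positive constants that may depend on the fixed parameters. All statements remain valid along subsequences of $n$.

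## 3.1 Smoothing and Perturbation

We use two standard facts; see [10].

- **(G1)** If $Y$ is Gaussian with covariance at most $K^2I$ and $\psi$ is 1-Lipschitz, then $\mathbb E e^{t(\psi(Y)-\mathbb E\psi(Y))}\le e^{K^2t^2/2}$ for all real $t$.
- **(G2)** Except with probability $2e^{-t^2/2}$, the singular values of a standard Gaussian $p\times l$ matrix lie within $\sqrt l+t$ of $\sqrt p$.

The next lemma is a known form of Gaussian isoperimetry [2]. We include the short proof.

**Lemma 3.1.** *Let $F:\mathbb R^N\to[0,1]$ be measurable, and not almost everywhere $0$ or almost everywhere $1$. For $h>0$ and standard Gaussian $g$, put*
$$q(y)=\mathbb EF(y+hg),\qquad \psi(y)=h\,\Phi^{-1}(q(y)).$$
*Then $\psi$ is smooth and 1-Lipschitz, and*

$$\mathbb E[gF(y+hg)]=\Phi'(\psi(y)/h)\,\nabla\psi(y).\tag{5}$$

*If $Y$ is Gaussian with covariance at most $K^2I$, then*

$$\mathbb E\psi(Y)\ge-\sqrt{h^2+K^2}\;\lambda(\mathbb Eq(Y)).\tag{6}$$

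*Proof.* The Neyman–Pearson lemma gives
$$q(y')\le\Phi\big(\Phi^{-1}(q(y))+\|y'-y\|/h\big),$$
which is the Lipschitz bound. Differentiating the Gaussian density gives smoothness and (5).

For an independent standard normal $Z$, we have $\mathbb Eq(Y)=\mathbb P(\psi(Y)+hZ\ge0)$. If $\mathbb E\psi(Y)<0$, then (G1) bounds this probability by
$$\exp\Big(-\frac{(\mathbb E\psi(Y))^2}{2(h^2+K^2)}\Big).$$
This proves (6), which is trivial when $\mathbb E\psi(Y)\ge0$. □

Part (c) of the following lemma is a version of Borell's reverse hypercontractivity [4].

**Lemma 3.2.** *Apply (4) to $(A,b)\sim\mathsf P_{\sigma_-}$, and put $w=b'-A'\bar x$.*

*(a) The pair $(A',b')$ has law $\mathsf P_{\sigma_+}$.*

*(b) Let $x$ be fixed with $\|x\|\le1$. Let $u$ be a unit vector computed from $(A',b')$ and independent randomness. With overwhelming probability,*

$$\langle u,\xi\rangle=\frac{\nu}{\sigma_+^2}\langle u,w\rangle+o(\sqrt m),\tag{7}$$

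$$\langle u,Gx\rangle=\kappa\langle u,A'x\rangle-\frac{\kappa\langle\bar x,x\rangle}{\sigma_+^2}\langle u,w\rangle+o(\sqrt m).\tag{8}$$

*(c) Let $\mathcal E$ be an event of probability at least $p>0$, determined by $(A',b')$ and independent randomness. For $0<\eta<1$, with probability at least $1-\eta$,*
$$\mathbb P(\mathcal E\mid A,b)\ge\Phi\big(-C\lambda(p)-C\lambda(\eta)\big).$$

*Proof.* The matrices $A'$ and $\tilde A$ are independent standard Gaussian matrices, with $A=\rho A'+\kappa\tilde A$ and $G=\kappa A'-\rho\tilde A$. Hence
$$w=(\kappa/\rho)\tilde A\bar x+(\sigma_-/\rho)z+\nu\xi$$
is independent of $A'$ and has covariance $\sigma_+^2I$. This proves (a).

Each of the Gaussian vectors
$$\xi-\frac{\nu}{\sigma_+^2}w,\qquad \tilde Ax-\frac{\kappa\langle\bar x,x\rangle}{\rho\sigma_+^2}w$$
has covariance at most $I$ and is uncorrelated with $(A',w)$. Each is therefore independent of $u$. With overwhelming probability, its inner product with $u$ is at most $\sqrt m\,k^{-1/4}$ in magnitude. This proves (b).

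For (c), we may assume $\mathbb P(\mathcal E)<1$. Write
$$(A'/\kappa,\ b'/\nu)=Y+(G,\xi),\qquad Y=\big(\rho A/\kappa,\ b/(\rho\nu)\big).$$
Since $\|\bar x\|=1$, the covariance of $Y$ is at most $K^2I$ for a constant $K$. Apply Lemma 3.1 with $h=1$ to the conditional probability of $\mathcal E$ given $(A'/\kappa,b'/\nu)$. Then $\mathbb P(\mathcal E\mid A,b)=\Phi(\psi(Y))$. By (6) and (G1),
$$\psi(Y)\ge-\sqrt{1+K^2}\,\lambda(p)-K\lambda(\eta)$$
with probability at least $1-\eta$. □

## 3.2 From Support Detection to Noise Prediction

Given $b$ and the other columns, a support column is a Gaussian vector shifted along the noise. A detector must respond to this shift. We show that the response exposes the direction of the shift.

**Lemma 3.3.** *Suppose the detector has level $\tau$ under $\mathsf P_\sigma$. For a small enough constant $\delta$, the output of Predict satisfies*

$$\mathbb P\Big(\langle u,b-A\bar x\rangle\ge\frac{\sigma^2\sqrt m}{\tau_1}\Big)\ge n^{-C}.\tag{9}$$

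*Proof.* At the cost of a factor $1/n$, assume that Predict chooses the index $i$ of Definition 1. Put $\Delta=|\bar x_i|\sqrt m/\tau$, which is of order $\sqrt{\log n}$. By (3), we have $r\ge d/n\ge1/n$ and $d/n\to0$.

Let $X$ consist of $b$ and all columns except $a_i$. It determines
$$w_i=b-\sum_{j\ne i}\bar x_ja_j=\bar x_ia_i+\sigma z.$$
Given $X$, the column $a_i$ has law $N(\mu,(1-\gamma)I)$, where
$$\mu=\frac{\bar x_iw_i}{\sigma^2+\bar x_i^2},\qquad \gamma=\frac{\bar x_i^2}{\sigma^2+\bar x_i^2}=O(1/k).$$
With overwhelming probability, $\|\mu\|^2\le2\gamma m=O(\log n)$.

Let $F_0(a)$ be the probability, given $X$, that $i$ is detected when column $i$ is replaced by $a$. Put $F=F_0/2+1/(4n)$, so that $1/(4n)\le F\le3/4$. For a fresh standard Gaussian $g$, define
$$f_X=\mathbb E[F(g)\mid X],\qquad r_X=\mathbb E[F(a_i)\mid X].$$
Then $\mathbb Er_X\ge r/2$. After $a_i$ is replaced by $g$, the columns in $S^c\cup\{i\}$ are exchangeable. Equivariance and $|I|\le d$ give $\mathbb EF_0(g)\le d/(n-k+1)$, so $\mathbb Ef_X\le2d/n$.

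*Step 1: the gap in (3) survives conditioning.* Put $D=\Delta-4$. The function
$$R(f)=e^{-(\lambda(f)-D)_+^2/2}=\inf_{0\le t<1}f^{\,t}e^{tD^2/(2(1-t))}$$
is increasing and concave on $(0,1]$. If $\lambda(f_X)-\lambda(r_X)<D$, then $r_X\le R(f_X)$.

By (3), $\lambda(2d/n)-D\ge\lambda(r)+2$. Jensen's inequality therefore gives
$$\mathbb ER(f_X)\le R(2d/n)\le e^{-2}r<r/4.$$
Since $r_X\le1$ and $\mathbb Er_X\ge r/2$, the inequality $\lambda(f_X)-\lambda(r_X)\ge D$ has probability at least $r/4$. Thus, with probability at least $1/(8n)$,

$$\lambda(f_X)-\lambda(r_X)\ge\Delta-4\quad\text{and}\quad\|\mu\|^2\le C\log n.\tag{10}$$

Fix such an $X$.

*Step 2: the smoothed detector increases along $\mu$.* Take $\delta<1/2$ and apply Lemma 3.1 to $F$ with $h=\sqrt{1-\delta}$. Put $\Psi(y)=\mathbb E\psi(y+\sqrt\delta\,g)$.

For $Y=\mu+\sqrt{\delta-\gamma}\,g$, we have $\mathbb Eq(Y)=r_X$. The Lipschitz bound gives
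$$|\mathbb E\psi(Y)-\Psi(\mu)|\le\gamma\sqrt{m/\delta}=o(\sqrt{\log n}).$$
Hence (6) yields
$$\Psi(\mu)\ge-\lambda(r_X)-o(\sqrt{\log n}).$$

Next, $\mathbb Eq(\sqrt\delta\,g)=f_X$. By Markov's inequality and (G1), some $y$ satisfies both $q(y)\le2f_X$ and $\psi(y)\ge\Psi(0)-2$. On $(0,3/4]$ we have $\Phi^{-1}(p)=-\lambda(p)+O(1)$. Since $f_X\ge1/(4n)$, it follows that
$$\Psi(0)\le-\sqrt{1-\delta}\,\lambda(f_X)+O(1)\le-\lambda(f_X)+2\delta\sqrt{\log n}$$
for large $n$. Combining these bounds with (10) gives
$$\Psi(\mu)-\Psi(0)\ge\Delta-3\delta\sqrt{\log n}.$$

*Step 3: a random point has a useful gradient.* By the mean value theorem, some $t\in[0,1]$ satisfies
$$\mathbb E\langle\nabla\psi(t\mu+\sqrt\delta\,g),\mu\rangle\ge\Delta-3\delta\sqrt{\log n}.$$
Take $\delta$ so small that $5\delta\sqrt{\log n}\le\Delta/2$, and define
$$B=\{y:\langle\nabla\psi(y),\mu\rangle\ge\Delta-4\delta\sqrt{\log n}\}.$$
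The inner product never exceeds $\|\mu\|=O(\sqrt{\log n})$. Thus $B$ has probability at least $c$ under $N(t\mu,\delta I)$.

The likelihood ratio of $N(t\mu,\delta I)$ to $N(0,\delta I)$ has second moment $e^{t^2\|\mu\|^2/\delta}\le n^C$. By the Cauchy–Schwarz inequality, the point $y$ drawn by Predict lies in $B$ with probability at least $c^2n^{-C}$.

*Step 4: Predict estimates this gradient.* For $y\in B$, we have $c\le\|\nabla\psi(y)\|\le1$. Also, $\Phi'(\Phi^{-1}(p))\ge cp$ on $(0,3/4]$. By (5),
$$\mathbb E[gF_0(y+hg)]=2\,\mathbb E[gF(y+hg)]$$
is therefore a positive multiple of $\nabla\psi(y)$, of norm at least $c/n$.

The sum formed by Predict, divided by $mn^4$, estimates this vector with mean squared error at most $n^{-4}$. With probability at least $1/2$, its normalization $u_0$ is within $O(1/n)$ of $\nabla\psi(y)/\|\nabla\psi(y)\|$. In that case $\langle u_0,\mu\rangle\ge\Delta-5\delta\sqrt{\log n}$.

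With probability $1/2$, the returned vector is $u=\operatorname{sign}(\bar x_i)u_0$. Then
$$\langle u,w_i\rangle\ge\frac{\sigma^2}{|\bar x_i|}\big(\Delta-5\delta\sqrt{\log n}\big)=(1-O(\delta))\frac{\sigma^2\sqrt m}{\tau},$$
where the implied constant does not depend on $\delta$. Finally, $\|w_i-\sigma z\|=|\bar x_i|\|a_i\|=o(\sqrt m)$ with overwhelming probability. Taking $\delta$ small proves (9). □

From here on, the detector is used only through (9) and its equivariance.

## 3.3 From Noise Prediction to a Short List

The event in (9) is rare, and it involves the unknown noise. Equation (7) lets the algorithm recognize the event from the noise that it added itself. Equation (8) then converts the prediction into information about $\bar x$.

**Lemma 3.4.** *Assume (9). There are constants $C_1,c_1$ for which Shortlist always returns at most $4k/c_1^2$ indices and, under $\mathsf P_{\sigma_2}$, the set*
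$$T=\{j\in S:\mathbb P(j\in J)<c_1^2/8\}$$
*satisfies $\|\bar x_T\|^2<\tau_4^2-\sigma^2$ for all large $n$.*

*Proof.* The size bound follows from the requirement $\|v\|\le2$.

Apply Lemma 3.2(c) with $\eta=1/n$ to the event in (9). With probability $1-o(1)$ over the input, each trial has conditional probability at least $n^{-C'}$ of giving $\langle u,w\rangle\ge\sigma^2\sqrt m/\tau_1$. With $C_1=C'+2$, at least $n$ trials do so with probability $1-o(1)$.

By a union bound, (7) holds in all trials. Thus all of these successful trials are accepted, and every accepted trial satisfies

$$\langle u,w\rangle\ge\sigma^2\sqrt m/\tau_3.\tag{11}$$

We next bound $v$. Stacking the matrices $G$ from any fixed $n$ trials gives a standard Gaussian $nm\times n$ matrix. By (G2), its norm exceeds $2\sqrt{nm}$ with probability at most $2e^{-nm/8}$. There are only $e^{O(n\log n)}$ choices of $n$ trials, so the bound holds for all choices with probability $1-o(1)$. The stacked vector $(u_1,\dots,u_n)$ has norm $\sqrt n$. Hence $\|v\|\le2$.

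Now fix a deterministic set $U\subseteq S$ with $t:=\|\bar x_U\|^2\ge\tau_4^2-\sigma^2$. In each trial, $A'\bar x_U/\sqrt t$ and $w/\sigma$ are independent standard Gaussian vectors. By (G2), with overwhelming probability all trials satisfy
$$\frac{\langle u,A'\bar x_U\rangle^2}{t}+\frac{\langle u,w\rangle^2}{\sigma^2}\le(1+o(1))m.$$
Together with (11) and (8) for $x=\bar x_U$, this shows that every accepted trial satisfies

$$-\frac{\langle u,G\bar x_U\rangle}{\sqrt m}\ge\frac{\kappa\sqrt t}{\tau_3}\Big(\sqrt t-\sqrt{\tau_3^2-\sigma^2}\Big)-o(1).\tag{12}$$

Since $\tau_4>\tau_3$, the right side is at least $2c_1$ for a constant $c_1>0$ independent of $U$. Averaging gives $\langle v,\bar x_U\rangle\ge2c_1$.

The indices outside $J$ contribute at most $c_1\|\bar x\|_1/\sqrt k\le c_1$ to this inner product. Since $\|v\|\le2$, we obtain $\|\bar x_{U\cap J}\|\ge c_1/2$ with probability $1-o(1)$. Therefore
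$$\mathbb E\|\bar x_{U\cap J}\|^2\ge c_1^2/4-o(1).$$
The set $T$ is deterministic, and its definition gives $\mathbb E\|\bar x_{T\cap J}\|^2\le c_1^2/8$. So $T$ cannot be such a set $U$. □

## 3.4 The Reconstruction Error

Lemmas 3.3 and 3.4 give our result for general signals.

**Theorem 3.1.** *Assume (2), and let $\bar x$ be a $k$-sparse unit vector. Suppose a detector has level $\tau$ under $\mathsf P_\sigma$, where $\sigma>0$ is fixed. Fix $0\le\sigma_0<\sigma$ and $\tau'>\tau$. Under $\mathsf P_{\sigma_0}$, the output of Reconstruct has the following properties with probability $1-o(1)$.*

*(a) $\sigma^2+\|\hat x-\bar x\|^2\le\tau'^2$.*

*(b) Let $d'$ be a given sequence with $d'/k\to\infty$ and $d'\le n^{1-c}$ for some constant $c>0$. The $d'$ entries of largest magnitude in*

$$x^+=\hat x+A^\top(b-A\hat x)/m\tag{13}$$

*include all but $o(k)$ of the indices $j$ with $|\bar x_j|\sqrt m/\tau'\ge\lambda(d'/n)$.*

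*Proof.* Let $T$ be the set in Lemma 3.4, and fix $j\in S\setminus T$ and $\eta>0$. Apply Lemma 3.2(c) to the event $j\in J$. With probability at least $1-\eta$ over $(A',b')$, each call to Shortlist includes $j$ with conditional probability at least a constant $p_\eta>0$. The calls are conditionally independent, so
$$\mathbb P(j\notin I^*)\le\eta+(1-p_\eta)^{\sqrt{\log n}}.$$
As $\eta$ is arbitrary, this probability tends to zero uniformly in $j\in S\setminus T$. By Markov's inequality, with probability $1-o(1)$,

$$\|\bar x-\bar x_{I^*}\|^2\le\|\bar x_T\|^2+o(1).\tag{14}$$

For $j\in S$, the quantity $\langle\tilde a_j,b\rangle/(\kappa m)$ has mean $\bar x_j$ and variance $O(1/m)$. For $j\notin S$, the column $\tilde a_j$ is independent of $(b,I^*)$. Since $|I^*|=O(k\sqrt{\log n})$ always holds,
$$\mathbb E\|\tilde x-\bar x_{I^*}\|^2=O\big(k\sqrt{\log n}/m\big)=o(1).$$
The vector $\bar x_{I^*}$ is $k$-sparse, so keeping the $k$ largest entries at most doubles this distance. Hence, with probability $1-o(1)$,

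$$\|\hat x-\bar x_{I^*}\|=o(1).\tag{15}$$

Part (a) follows from (14), (15) and Lemma 3.4.

For (b), (G2) and a union bound show that, except with probability $2e^{-l}$,

$$\max_{|U|=l}\|A_U\|\le\sqrt m+\sqrt l+\sqrt{2l\log(e^2n/l)}.\tag{16}$$

Taking $l=k$ and using (15) gives $\|A\hat x_{S^c}\|=o(\sqrt m)$. By (G2), all singular values of $[A_S\ z]/\sqrt m$ are $1+o(1)$. Consequently,
$$\|b-A\hat x\|\le(\tau_4+o(1))\sqrt m,\qquad \|x^+_S-\bar x\|=o(1).$$

For $l=d'-k$, the right side of (16) is $(1+o(1))\sqrt l\,\lambda(d'/n)$. Thus the $l$th largest magnitude of $x^+$ outside $S$ is at most
$$(\tau_4+o(1))\,\lambda(d'/n)/\sqrt m.$$
Every entry of $x^+$ above this value is among the $d'$ largest. The entries of $\bar x$ specified in (b) exceed this value by at least $c/\sqrt k$. Since $\|x^+_S-\bar x\|=o(1)$, only $o(k)$ of them can be missed. □

The condition in (b) is the relation (3) at $r=1$, with $\tau'$ in place of $\tau$. So a detector that works on one entry, possibly with polynomially small probability, leads to a thresholding rule of essentially the same level for almost all entries.

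# 4 Support Detection for Bernoulli Signals

From now on, $\bar x$ has exactly $k$ nonzeros, each equal to $\pm k^{-1/2}$. Let $d_c=|I\cap S|$ be the number of correct detections. By symmetry, $r=\mathbb Ed_c/k$. An algorithm *recovers* $\bar x$ if, with probability $1-o(1)$, its output differs from $\bar x$ in $o(k)$ entries.

## 4.1 The Performance of Thresholding

Define
$$\Delta_0=\sqrt{\frac m{k(1+\sigma^2)}},\qquad d^*=\min\Big\{d,\ k\,e^{-(\lambda(d/n)-\Delta_0)_+^2/2}\Big\}.$$

We also consider testing $\mathsf P_\sigma$ against the law $\mathsf Q_\sigma$, under which $A$ is standard Gaussian and $b\sim N(0,(1+\sigma^2)I)$ is independent of $A$. Tests are symmetrized in the same way as detectors. The *advantage* of a test is the absolute difference of its acceptance probabilities under the two laws.

For testing we use the parameters

$$k=n^{\theta+o(1)},\qquad m=(2s+o(1))(1+\sigma^2)k\log n,\qquad 0\le\theta<1,\quad 0<s<1,\tag{17}$$

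and the exponent

$$\beta=\max_{0\le\phi\le1}\Big\{\theta-(\sqrt\phi-\sqrt s)_+^2-\frac{1-\phi}2\Big\}=\begin{cases}\theta+s-\frac12,&s\le\frac14,\\[2pt] \theta-(1-\sqrt s)^2,&s\ge\frac14.\end{cases}\tag{18}$$

The maximum is attained at $\phi=\min\{4s,1\}$. The curve $\beta=0$ is the Ingster–Donoho–Jin boundary. The next lemma is standard; compare [3, 8].

**Lemma 4.1.** *Assume (2).*

*(a) Selecting the $d$ largest entries of $|A^\top b|$ gives $\mathbb Ed_c\ge n^{-o(1)}d^*$.*

*(b) Under (17), if $\beta>0$, then counting the large entries of $|A^\top b|/\|b\|$ gives a test with advantage $1-o(1)$.*

*Proof.* Gaussian conditioning gives the representation
$$\frac{A^\top b}{\|b\|}=\frac{\|b\|}{1+\sigma^2}\bar x+g-c\langle\bar x,g\rangle\bar x,$$
where $0\le c\le1$ and $g$ is standard Gaussian and independent of $b$. Outside $S$, the entries are $g_j$. On $S$, with overwhelming probability, they are $\operatorname{sign}(\bar x_j)\Delta_0+g_j+o(\sqrt{\log n})$.

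Let $0\le t=O(\sqrt{\log n})$. Apart from a negligible event, the number of support entries above $t$ in magnitude is at least a binomial variable $N_t$ with $k$ trials and mean
$$n^{-o(1)}\,k\,e^{-(t-\Delta_0)_+^2/2}.$$
This variable is independent of the entries outside $S$.

For (a), take $t=\lambda(d/(8n))$. By Markov's inequality, with probability at least $3/4$, fewer than $d/2$ entries outside $S$ exceed $t$. Then $d_c\ge\min\{d/2,N_t\}$, and this minimum has expectation at least $c\min\{d,\mathbb EN_t\}$.

For (b), choose $\phi\in(s,1)$ at which the expression in (18) is positive, and take $t=\sqrt{2\phi\log n}$. The count of large null entries fluctuates by $n^{(1-\phi)/2+o(1)}$. The signal removes an expected $n^{\theta-\phi+o(1)}$ from this count. With probability $1-o(1)$, it adds at least $n^{\theta-(\sqrt\phi-\sqrt s)^2-o(1)}$, which dominates both quantities. □

## 4.2 Any Gain over Thresholding Gives Recovery

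**Theorem 4.1.** *Assume (2), let $\bar x$ be a Bernoulli signal, and fix $\sigma>0$. Suppose that under $\mathsf P_\sigma$ a detector of size $d$ satisfies either*

*(i) $\mathbb Ed_c\ge n^\epsilon d^*$ for a constant $\epsilon>0$, or*

*(ii) it has a level $\tau$ with $\tau^2<1+\sigma^2$.*

*Then, for every fixed $0\le\sigma_0<\sigma$, a polynomial-time algorithm with calls to the detector recovers $\bar x$ under $\mathsf P_{\sigma_0}$. If also $\sigma_0^2\le m/(40k\log n)$, it returns $\bar x$ exactly with probability $1-o(1)$.*

*Proof.* We first show that (i) implies (ii). Since $d_c\le d$, condition (i) forces $d^*$ to equal the second term of its minimum. Hence
$$\lambda(r)^2\le(\lambda(d/n)-\Delta_0)_+^2-2\epsilon\log n.$$
Using $\lambda(d/n)\le\sqrt{2\log n}$, we obtain
$$\lambda(d/n)-\lambda(r)\ge\Delta_0+\epsilon\sqrt{(\log n)/2}\ge(1+c)\Delta_0.$$
This is (ii) with $\tau=\max\{\sigma,\sqrt{1+\sigma^2}/(1+c)\}$.

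Assume (ii), and run Reconstruct with $\tau'^2<1+\sigma^2$. Shortlist is equivariant, and the signed permutations that fix $\bar x$ act transitively on $S$. Thus $\mathbb P(j\in J)$ is the same for all $j\in S$, and the set $T$ of Lemma 3.4 is either $S$ or empty. Since $\|\bar x_T\|^2<\tau_4^2-\sigma^2<1$, it is empty.

Equations (14) and (15) now give $\|\hat x-\bar x\|=o(1)$. Rounding to $\{0,\pm k^{-1/2}\}$ leaves $o(k)$ errors.

For exact recovery, repeat the update (13), rounding after each update. By the Gaussian restricted isometry bound [10, Theorem 9.27] and (2), there is a constant $\eta>0$ such that, with probability $1-o(1)$,
$$\|A_U^\top A_U/m-I\|\le1/12\qquad\text{whenever }|U|\le2\eta k.$$
Also, $\|A^\top z\|_\infty\le\sqrt{2.2\,m\log n}$ with probability $1-o(1)$. The assumption on $\sigma_0$ then gives $\|\sigma_0A^\top z/m\|_\infty<1/(4\sqrt k)$.

Suppose the current error vector $e$ has $l\le\eta k$ nonzeros, so that $\|e\|^2\le4l/k$. The next error before rounding is
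$$(I-A^\top A/m)e+\sigma_0A^\top z/m.$$
An entry can be rounded wrongly only if the first term has magnitude at least $1/(4\sqrt k)$ there. Any set $U$ of at most $\eta k$ such entries satisfies
$$\frac{|U|}{16k}\le\frac1{144}\cdot\frac{4l}k,$$
so $|U|\le4l/9$. The number of errors at least halves in every round, and it is zero after $O(\log k)$ rounds. □

## 4.3 Recovery from a Test

A test names no index. We extract indices from it by measuring how much its decision depends on each column.

**Theorem 4.2.** *Assume (2) and (17), let $\bar x$ be a Bernoulli signal, and fix $\sigma>0$. Suppose a test of $\mathsf P_\sigma$ against $\mathsf Q_\sigma$ has advantage $\alpha\ge n^{\beta+\epsilon}$ for a constant $\epsilon>0$. Then the conclusions of Theorem 4.1 hold, with calls to the test in place of calls to a detector. In particular, when $\beta<0$, any constant advantage suffices.*

*Proof.* Let $\mathcal T\in\{0,1\}$ be the test. Draw $p\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$, and draw independent bits $\omega_j$ of mean $p$. Form $A^\omega$ by replacing each column with $\omega_j=0$ by a fresh Gaussian column. Define
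$$\zeta_j=\mathbb E\Big[\mathcal T(A^\omega,b)\,\frac{\omega_j-p}{\sqrt{p(1-p)}}\ \Big|\ A,b,p\Big].$$
Bessel's inequality gives $\|\zeta\|\le1$.

Let $(A,b)\sim\mathsf P_\sigma$. The pair $(A^\omega,b)$ has law $\mathsf P_\sigma$ at $p=1$ and law $\mathsf Q_\sigma$ at $p=0$. Differentiating the product distribution of $\omega$ gives Russo's formula,
$$\frac{\mathrm d}{\mathrm dp}\,\mathbb E[\mathcal T(A^\omega,b)\mid p]=\frac{\sum_j\mathbb E[\zeta_j\mid p]}{\sqrt{p(1-p)}}.$$
For $j\notin S$, the law of $(A^\omega,b)$ does not depend on $\omega_j$, so $\mathbb E[\zeta_j\mid p]=0$. Integrating over $p$ yields $\mathbb E\|\zeta_S\|_1\ge\alpha/\pi$.

With $p$ held fixed, estimate $\zeta$ from $n^5$ calls to the test, and project the estimate onto the unit ball. The result $\hat\zeta$ satisfies $\mathbb E\|\hat\zeta-\zeta\|^2\le n^{-4}$. Since $\beta\ge-1/2$, we have $\alpha\ge n^{-1/2}$. Therefore $\mathbb E\|\hat\zeta_S\|_1\ge\alpha/4$ for large $n$.

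Let $I_d$ contain the $d$ largest entries of $|\hat\zeta|$, with ties broken at random. This is a detector of size $d$. Let $d$ range over the powers of two below $n$, together with $n$. An entry whose rank lies in $(d/2,d]$ has magnitude at most $\sqrt{2/d}$. Hence
$$\|\hat\zeta_S\|_1\le\sum_d\sqrt{2/d}\;|I_d\cap S|.$$
One of these $O(\log n)$ sizes therefore satisfies
$$\mathbb E|I_d\cap S|\ge\frac{c\,\alpha\sqrt d}{\log n}\ge n^{\beta+\epsilon/2}\sqrt d.$$

Writing $d=n^{1-\phi}$, we see from (18) that $d^*\le n^{\beta+o(1)}\sqrt d$, uniformly in $d$. So this detector satisfies condition (i) of Theorem 4.1 with $\epsilon/3$.

The right size need not be known. Let each run of Predict choose one of the sizes at random. This preserves equivariance and costs a factor $O(\log n)$ in (9). The rest of the proof is unchanged. □

## 4.4 Optimality of Thresholding

For given sequences $k,m$ and a fixed $\sigma>0$, consider the following hypothesis.

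**(H)** There is a constant $\sigma_0<\sigma$ such that no polynomial-time algorithm recovers a random Bernoulli signal under $\mathsf P_{\sigma_0}$ along any subsequence of $n$.

Under (17), the inequality $s<1-\theta$ says that $m$ lies a constant factor below $2(1+\sigma^2)k\log(n/k)$. This remains true when $\sigma$ is slightly decreased. The conjecture that efficient recovery is impossible below that threshold therefore implies (H) whenever $s<1-\theta$. This range contains all parameters with $\beta<0$.

**Corollary 4.1.** *Assume (2) and (H).*

*(a) Every polynomial-time detector of size $d$ has $\mathbb Ed_c\le n^{o(1)}d^*$. Thresholding attains this bound up to a factor $n^{o(1)}$.*

*(b) Under (17), every polynomial-time test has advantage at most $n^{\beta+o(1)}$. Thus efficient testing is impossible for $\beta<0$, while it is possible for $\beta>0$.*

*Proof.* If either upper bound failed, it would fail by a factor $n^\epsilon$ along a subsequence. Theorem 4.1 or Theorem 4.2 would then contradict (H). The positive statements are Lemma 4.1. □

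The proofs in this section also apply when all nonzeros equal $+k^{-1/2}$, the signal model of [3, 18]. One symmetrizes by permutations alone, which still act transitively on the support.

# 5 Concluding Remarks

In the regime (2) with Gaussian measurements and fixed noise, the proposal of [19] to reconstruct through support detection holds in a strong form. For Bernoulli signals, a detector need not be right most of the time. Any polynomial gain over thresholding is enough. For the same reason, finding such a detector is as hard as solving the recovery problem at a slightly lower noise level.

The results have three limitations.

- The reduction has a polynomial running time of large degree. It is not the truncated $\ell_1$ iteration of [19], and we do not propose it for numerical use.
- The detector must tolerate a constant noise level. Some noise is needed for the Bernoulli problem to be hard, since lattice methods solve the noiseless case [20]. We leave open what happens when $\sigma$ tends to zero slowly.
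- The proofs use Gaussian columns and a uniformly placed support. They do not restrict detectors that exploit grouped supports, edges, or structured sensing matrices.
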